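# A Bottom-Up Algorithm with a Function-by-Function Guarantee for Public Projects with Positive Complementarities

Claude

*Autonomous unpublished manuscript*

## Abstract

A bottom-up algorithm searches for the best package of $n$ public projects without ever dropping a project from its current best package. We study the two classes for which Page (1994) proposed his algorithm ALGO–BU: positive and positive unidirectional complementarities. Suppose that some bottom-up algorithm, correct on the whole class, solves a given value function with $m$ evaluations. We construct one that solves it with $2^{O(\sqrt{n\log m})}$ evaluations, without knowing $m$. ALGO–BU can need $2^{n-1}$ evaluations when $m\le n+1$. For $n^3\le m\le 2^n$, our exponent is optimal up to a constant factor. A nonconstructive argument combines this guarantee with efficiency, in the sense that no correct bottom-up competitor is never slower and sometimes faster. We also answer Page's open question: for $n\ge5$, ALGO–BU is efficient neither for the quasi-supermodular functions nor for the supermodular functions.

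## 1 Introduction

Work on choosing among interdependent public projects follows several lines. One concerns incentives and approximation when agents have private values (Buchfuhrer, Schapira and Singer 2010). A second treats the choice as unrestricted optimization. A supermodular function can be maximized with polynomially many evaluations (Grötschel, Lovász and Schrijver 1981), and ordinal conditions suffice to prune the search (Mei, Zhao and Lu 2015). A third, begun by Page (1994, 1997), recognizes that an accepted project is hard to abandon. It requires search to be *bottom-up*: each package evaluated must contain the best package found so far. The polynomial algorithms do not meet this requirement.

This paper belongs to the third line. Call an algorithm *valid* for a class of value functions if it is bottom-up and finds an optimal package for every member of the class. Call a valid algorithm *efficient* if no valid competitor uses weakly fewer evaluations on every function and strictly fewer on some function. Page's main theorem asserts that ALGO–BU is efficient for the class POS of positive complementarities and the class UNI of positive unidirectional complementarities. We know of no later improvement.¹

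Efficiency says that every competitor which wins somewhere also loses somewhere. It does not say how large the wins can be. Worst-case analysis does not help either, since every valid algorithm needs exponentially many evaluations on some function. We therefore compare algorithms one function at a time. Let $m(V)$ be the fewest evaluations that any valid algorithm uses on $V$. Logarithms are to base two.

**Theorem.** *Let $G$ be POS or UNI, with $n\ge3$ projects.*

*(i) There is a valid and efficient algorithm for $G$ which, on every $V\in G$, evaluates at most*
$$2^{60\sqrt{n\lceil\log(m(V)+1)\rceil}}$$
*packages.*

*(ii) If $n\ge16$ and $n^3\le m\le2^n$, every valid algorithm for $G$ evaluates more than $2^{\sqrt{n\log m}/8-1}$ packages on some $V\in G$ with $m(V)\le m$.*

*(iii) ALGO–BU evaluates at least $2^{n-1}$ packages on some $V\in G$ with $m(V)\le n+1$.*

Thus a single algorithm is subexponential wherever any valid algorithm is. In addition, we settle the question with which Page concludes: ALGO–BU is not efficient for the class of all quasi-supermodular functions once $n\ge5$.

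Three qualifications apply. First, like Page, we count only evaluations. The computation between them may be exponential, and the improvement is asymptotic. Second, the bound in (i) is attained by an explicit valid algorithm, but the step that adds efficiency is nonconstructive. Third, our notion of efficiency is the one in Page's introduction. His Section 5 also excludes a different algorithm that ties on every function. We do not prove that stronger property for our algorithm. Our negative results hold under either definition.

Several ideas are borrowed. The benchmark $m(V)$ is that of instance optimality (Fagin, Lotem and Naor 2003; Grossman, Komargodski and Naor 2020). Truncating a function's coefficients, and raising one coefficient to trap a competitor, are devices from Page's appendix. The square root comes from a balance modeled on the size–degree and size–width relations of proof complexity (Clegg, Edmonds and Impagliazzo 1996; Ben-Sasson and Wigderson 2001). Kang et al. (2024) and Erginbas et al. (2026) sort the coefficients of a set function into bins by group tests, as we do. Their aim is to recover sparse functions with unrestricted queries, while we assume no sparsity.

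Section 2 describes the problem. Section 3 defines efficiency and proves (iii). Section 4 identifies what limits every valid algorithm. Section 5 constructs our algorithm, ALGO–TR, and establishes (i) and (ii). The final section takes up Page's question. Three proofs are deferred to an appendix.

¹ References to Page's definitions, claims and open question are to the 1994 working paper. The journal version uses the word "appending" for bottom-up.

## 2 The Multiple Public Projects Problem

### 2.1 Preliminaries

The set of **projects** is $N=\{1,\dots,n\}$. A **package** is a subset of $N$. A **value function** assigns a real number $V(X)$ to each package, with $V(\emptyset)=0$.

Let $\chi_I(X)$ equal $1$ if $I\subseteq X$ and $0$ otherwise. The **coefficients** of $V$ are the unique numbers $\beta_I$ such that $V=\sum_I\beta_I\chi_I$.

We treat Page's two classes together by fixing a **hub** $H$, which is either $\emptyset$ or $\{1\}$.

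The class $G_H$ consists of the value functions for which every $I$ with $|I|\ge2$ satisfies

(i) $\beta_I\ge0$, and

(ii) $\beta_I=0$ unless $H\subseteq I$.

Then **POS** $=G_\emptyset$ and **UNI** $=G_{\{1\}}$. Page also asks that each function's isolated values be bounded below, which is automatic. If $H\not\subseteq X$, then $V(X)=\sum_{i\in X}\beta_{\{i\}}$.

The class **SM** of supermodular functions is defined by $V(X)-V(X\cap Y)\le V(X\cup Y)-V(Y)$ for all $X,Y$.

The class **QSM** of quasi-supermodular functions is defined by requiring that $V(X)\ge V(X\cap Y)$ imply $V(X\cup Y)\ge V(Y)$, and likewise with both inequalities strict.

We have UNI $\subseteq$ POS $\subseteq$ SM $\subseteq$ QSM.

### 2.2 Closed Packages

A package $X$ is **closed** for $V$ if $V(Y)<V(X)$ for every $Y\supsetneq X$. The family of closed packages is $C(V)$. It always contains $N$.

Claim 2.1 collects standard lattice arguments (Topkis 1978; Milgrom and Shannon 1994).

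**Claim 2.1** *Let $V\in$ QSM.*

*(a) If $X\in C(V)$ and $Y\not\subseteq X$, then $V(Y)<V(Y\cap X)$.*

*(b) The intersection of two closed packages is closed.*

*(c) Every package $X$ has a closed superset $Y$ with $V(Y)\ge V(X)$.*

*(d) There is a closed maximizer $X^*(V)$ which contains every maximizer.*

*(e) If $W-V$ is nondecreasing under inclusion, then $C(W)\subseteq C(V)$.*

pf: (a) Otherwise $V(X\cup Y)\ge V(X)$, although $X\cup Y\supsetneq X$.

(b) Let $X,X'$ be closed and $Y\supsetneq X\cap X'$. By (a), $V(Y)\le V(Y\cap X)\le V(X\cap X')$. At least one of the two steps removes a project and is therefore strict.

(c) Among the supersets of $X$ with the highest value, take one that is maximal under inclusion.

(d) Apply (c) to a maximizer, and then use (a).

(e) For $X\in C(W)$ and $Y\supsetneq X$, we have $V(Y)-V(X)\le W(Y)-W(X)<0$. ∎

Let $\Omega$ be a family of packages that includes every package with at most one project. The **truncation** of $V\in G_H$ to $\Omega$ is
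$$V_\Omega=\sum_{I\in\Omega}\beta_I\chi_I .$$
It belongs to $G_H$. The omitted coefficients are nonnegative, so Claim 2.1(e) gives
$$\Omega\subseteq\Omega'\ \Longrightarrow\ C(V)\subseteq C(V_{\Omega'})\subseteq C(V_\Omega).\tag{1}$$

## 3 Bottom-Up Efficiency

A **record** lists the packages $T_0=\emptyset,T_1,\dots,T_i$ evaluated so far, with their exact values. The entry $T_0$ is free.

The **best package** is the last one in the record among those of highest value.

An **algorithm** $A$ maps each record either to a package to evaluate or to a decision to stop. It makes $\mathrm{num}(A,V)$ evaluations on $V$.

An algorithm is **valid** for $G$ if, on every $V\in G$, each package it evaluates contains the current best package, and it stops with a maximizer of $V$ as its best package.

A valid algorithm $A$ is **efficient** for $G$ if no valid $A'$ has $\mathrm{num}(A',V)\le\mathrm{num}(A,V)$ for all $V\in G$, with strict inequality for some $V$.

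The **benchmark** for $V\in G$ is $m(V)=\min\{\mathrm{num}(A,V):A\text{ is valid for }G\}$.

An algorithm attaining the benchmark may be tailored to $V$, but it must remain valid on all of $G$. The next two definitions give a convenient way to check validity.

An evaluation of $T$ is **safe** for $V$ if $T\cap X^*(V)$ either equals $T$ or is already in the record.

**Exhaustive completion** repeatedly evaluates an inclusion-minimal unevaluated superset of the current best package, and stops when none remains.

**Claim 3.1** *Let $V\in$ QSM. If every evaluation so far has been safe, the best package lies in $X^*(V)$. From such a record, exhaustive completion makes only safe evaluations and ends at a maximizer.*

pf: Write $X^*=X^*(V)$. If a safe $T$ is not contained in $X^*$, Claim 2.1(a) shows that it is worth less than the recorded package $T\cap X^*$. Hence it does not become best.

If the best package $B$ lies in $X^*$ and $T$ is a minimal unevaluated superset of $B$, then $B\subseteq T\cap X^*\subseteq T$, so $T$ is safe. When exhaustive completion stops, $X^*$ is therefore in the record. ∎

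In particular, $m(V)\le2^n-1$.

Page's **ALGO–BU** considers the nonempty packages in increasing order of $\mathrm{index}(X)=\sum_{i\in X}2^{i-1}$. It skips $X$ exactly when some $Y\supsetneq X$ **strongly dominates** it. This means that $W(Y)\ge W(Y')$ for all $X\subseteq Y'\subseteq Y$ and all $W\in G$ consistent with the record. Hence ALGO–BU evaluates $X$ whenever $X$ is closed for at least one consistent function.

The following example proves part (iii) of the Theorem.

**Example:** Let $V(X)=|X|$ if $\{1,n\}\subseteq X$, and $V(X)=-|X|$ otherwise. The nonzero coefficients are $-1$ on singletons, $4$ on $\{1,n\}$, and $2$ on each triple $\{1,i,n\}$. So $V$ belongs to both UNI and POS.

Until project $n$ is reached, the function $-|X|$ is consistent with the record, and every package is closed for it. ALGO–BU therefore evaluates all nonempty subsets of $\{1,\dots,n-1\}$. It also evaluates $N$.

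A competitor can evaluate $\{1\},\{n\},\{1,n\}$ and then add the other projects one at a time, switching to exhaustive completion if any value differs from that of $V$. These evaluations are safe whatever the true function is, so the competitor is valid. Hence $m(V)\le n+1$.

Claim 3.2 shows that any guarantee met by a valid algorithm is also met by an efficient one.

**Claim 3.2** *If $A_0$ is valid for $G$, there is an efficient $A$ with $\mathrm{num}(A,V)\le\mathrm{num}(A_0,V)$ for all $V\in G$.*

pf: See Appendix A.1.

## 4 Complexity

The example shows that a large package can sometimes be reached quickly. What makes a package expensive is the number of ways in which closed packages intersect it.

The **traces** of a family $\mathcal C$ on a package $T$ are the sets $T\cap X$ with $X\in\mathcal C$. Their number is $\tau_{\mathcal C}(T)$.

This number is nondecreasing in both $T$ and $\mathcal C$, and
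$$\tau_{\mathcal C}(T)\le2^{|T|},\qquad\tau_{\mathcal C}(T\cup T')\le\tau_{\mathcal C}(T)\,\tau_{\mathcal C}(T').\tag{2}$$

Claim 4.1 says that a valid algorithm pays for every trace.

**Claim 4.1** *Let $A$ be valid for $G_H$, and let $T_0,T_1,\dots$ be its run on $W\in G_H$. Put $\mathcal C=\{X\in C(W):H\subseteq X\}$.*

*(a) The run includes $N$.*

*(b) If $H\subseteq R\subseteq X\in\mathcal C$, the first package in the run that contains $R$ is contained in $X$.*

*(c) If $H\subseteq T_i$, then $\tau_{\mathcal C}(T_i)\le i+1$.*

pf: Fix $M>\max W-\min W$.

(a) Otherwise $A$ has the same run on $W+M\chi_N\in G_H$, whose only maximizer is $N$.

(b) The case $R=\emptyset$ is trivial. Otherwise let $T_j$ be the first package containing $R$, and put $W'=W+M\chi_R\in G_H$. On $W'$, the algorithm again chooses $T_1,\dots,T_j$, and $T_j$ becomes best. In a bottom-up run the best package can only grow, so $T_j$ lies in a maximizer of $W'$.

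Since $R\subseteq X$, the package $X$ is closed for $W'$. By Claim 2.1(a), it contains every maximizer of $W'$. Therefore $T_j\subseteq X$.

(c) Let $R=T_i\cap X$ with $X\in\mathcal C$. The first $T_j$ containing $R$ has $j\le i$, and $T_j\subseteq X$ by (b). Hence $R=T_i\cap T_j$. There are only $i+1$ choices of $j$. ∎

Claim 4.2 lets us keep up with the benchmark without knowing which algorithm attains it.

**Claim 4.2** *Let $V\in G_H$ and $2^k\ge m(V)+1$. Let $K\supseteq H$, let $\Omega$ include all packages with at most one project, and put $\mathcal C=\{X\in C(V_\Omega):K\subseteq X\}$. If $\Omega$ includes every $T$ with $\tau_{\mathcal C}(T)\le2^k$, then $N\in\Omega$.*

pf: Let $A$ attain $m(V)$, with run $T_0,\dots,T_{m(V)}$ on $V$. We show by induction that $V_\Omega(T_i)=V(T_i)$, and that $T_i\in\Omega$ whenever $H\subseteq T_i$.

If $H\not\subseteq T_i$, both values equal $\sum_{x\in T_i}\beta_{\{x\}}$.

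Suppose $H\subseteq T_i$. By the inductive hypothesis, the run of $A$ on $V_\Omega$ also begins with $T_0,\dots,T_i$. Claim 4.1(c), applied to $V_\Omega$, gives $\tau_{\mathcal C}(T_i)\le i+1\le2^k$. The same bound holds for every subset of $T_i$. All these subsets therefore lie in $\Omega$, and $V_\Omega(T_i)=V(T_i)$.

By Claim 4.1(a), one of the $T_i$ is $N$. ∎

## 5 ALGO–TR

Claim 4.2 directs us to the coefficients of packages with few traces. There may be too many such packages to evaluate separately. We therefore sort them into disjoint cells and learn only sums of coefficients over each cell.

The sorting rests on a dichotomy. A large block of projects with few traces is cheap to search, so we move it into a *core*. When no such block remains, any package with few traces has few projects outside the core. We can then confine those projects to a smaller set and repeat.

### 5.1 Cells

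Fix a package $K$ and an integer $k$ with $1\le k\le n$. Let $d\ge1$ be least with $4^dk\ge n$, and put $s_j=2^jk$. Since $4^{d-1}k\le n$,
$$s_d\le2\sqrt{nk},\qquad\sum_{j=2}^ds_j=2s_d-4k.\tag{3}$$

We maintain a growing tree.

A **node** $u$ of level $j$ has a **core** $K_u$, a disjoint **active set** $E_u$ with $|E_u|\le4^jk$, and a **cell** $\Omega_u$, which is a family of subsets of $K_u\cup E_u$.

The **root** has level $d$, core $K$ and active set $N\setminus K$. Its cell consists of all packages. The nodes of level $1$ are the **leaves**.

At a node $u$ of level $j\ge2$, fix a partition of $E_u$ into at most $4s_j$ **groups**, each with at most $2^{j-2}$ projects. This is possible because $4s_j2^{j-2}=4^jk$. The node also keeps a **list**
$$\emptyset=R_0\subset R_1\subset\dots\subset R_p\subseteq E_u,\qquad|R_v\setminus R_{v-1}|=s_j.$$
The list starts with $p=0$ and may later be extended. Necessarily $p\le2^j$.

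For a package $I$, let $\pi_v(I)$ be the set of groups that meet $I\setminus R_v$. It can only shrink as $v$ increases.

The node has one **child** of level $j-1$ for each $v\le p$ and each set $\pi$ of at most $s_j$ groups.

- The child's core is $K_u\cup R_v$.
- Its active set is the union of the groups in $\pi$, with $R_v$ removed. This has at most $s_j2^{j-2}=4^{j-1}k$ projects.
- Its cell consists of those $I\in\Omega_u$ for which $\pi_v(I)=\pi$ and $v$ is the least index with $|\pi_v(I)|\le s_j$.

Extending a list creates new children, together with all their descendants, whose lists start at $p=0$. No existing cell changes. The cells of the children of $u$ are disjoint, and
$$I\in\Omega_u\text{ lies in the cell of a child if }|I\cap(E_u\setminus R_p)|\le s_j.\tag{4}$$

From now on, $\Omega$ is the union of the cells of the leaves. This is a disjoint union, and it can only grow. By (4), it includes all packages with at most one project from the start.

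Claim 5.1 states that there are few leaves and that each can be measured with few packages.

**Claim 5.1** *The tree never has more than $2^{10s_d}$ leaves. For each leaf $u$, with $U_u=K_u\cup E_u$, one can compute from the tree a family $\mathcal Q_u$ and numbers $c_Q$ such that:*

*(a) $|\mathcal Q_u|\le2^{16s_d}$, $U_u\in\mathcal Q_u$, and $K\subseteq Q\subseteq U_u$ for all $Q\in\mathcal Q_u$;*

*(b) for every value function $V$ and package $X$,*
$$\sum_{I\in\Omega_u,\ I\subseteq X}\beta_I=\sum_{Q\in\mathcal Q_u}c_Q\,V(Q\cap X).$$

pf: A node of level $j$ has at most $(2^j+1)2^{4s_j}\le2^{5s_j}$ children. The bound on leaves follows from (3).

Whether a member of a parent's cell belongs to the cell of the child $(v,\pi)$ depends only on $\pi_v(I)$ and, if $v>0$, on $\pi_{v-1}(I)$. A group $g$ is absent from $\pi_v(I)$ exactly when $I\subseteq N\setminus(g\setminus R_v)$. Membership in a leaf's cell is therefore determined by at most $\sum_{j=2}^d8s_j\le16s_d$ indicators of the form $\mathbf 1[I\subseteq P]$, each with $K\subseteq P$.

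Write $\mathbf 1[I\in\Omega_u]$ as a multilinear polynomial in these indicators. Multiply it by $\mathbf 1[I\subseteq U_u]$, which does not change its value. A product of indicators of this form is the indicator for the intersection of the sets involved. Hence
$$\mathbf 1[I\in\Omega_u]=\sum_{Q\in\mathcal Q_u}c_Q\,\mathbf 1[I\subseteq Q],$$
with at most $2^{16s_d}$ terms. The constant monomial gives $Q=U_u$, which we keep even if its coefficient is zero. Multiplying by $\beta_I$ and summing over $I\subseteq X$ gives (b). ∎

### 5.2 The Algorithm

The main subroutine grows one tree while maintaining a shrinking family $\mathcal C$ of packages.

**PASS($k$)** is defined as follows:

*Step 0:* Let $B$ be the best package and $K=B\cup H$. Build the tree with $p=0$ in every list. Let $\mathcal C$ consist of all supersets of $K$.

*Step 1:* For each leaf $u$ not yet treated, evaluate the packages $Q\cap X$, for $Q\in\mathcal Q_u$ and $X\in\mathcal C$, in order of increasing size. Skip those already in the record. If the best package changes, end the pass immediately.

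*Step 2:* Compute $V_\Omega$ on $\mathcal C$ by summing Claim 5.1(b) over the leaves. Simultaneously delete every $X\in\mathcal C$ that has a strict superset $Y\in\mathcal C$ with $V_\Omega(Y)\ge V_\Omega(X)$.

*Step 3:* Look for a node $u$ of level $j\ge2$ and a set $S\subseteq E_u\setminus R_p$ with $|S|=s_j$ and $\tau_{\mathcal C}(S)\le2^k$. If one exists, append $R_p\cup S$ to the list of $u$ and go to Step 1. Otherwise end the pass.

The values needed in Step 2 are in the record, because $\mathcal C$ was at least as large when each leaf was treated. All unspecified choices follow a fixed order.

**ALGO–TR** stops as soon as it has evaluated $N$. Until then it proceeds in two stages:

*Stage 1:* For $i=1,\dots,n$, evaluate the union of the current best package and $\{i\}$.

*Stage 2:* Starting with $k=1$, run PASS($k$) repeatedly. Increase $k$ by one after each pass in which the best package did not change.

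Every package evaluated is new and contains the current best package. Hence ALGO–TR is bottom-up, and its best package changes at most $n$ times.

Claim 5.2 identifies the family $\mathcal C$.

**Claim 5.2** *Let $V\in G_H$. After each execution of Step 2, $\mathcal C=\{X\in C(V_\Omega):K\subseteq X\}$.*

pf: By induction and (1), the family on the right is contained in $\mathcal C$ before the step. None of its members is deleted. Any other $X\in\mathcal C$ has, by Claim 2.1(c), a strict superset in that family whose value under $V_\Omega$ is at least as high. So $X$ is deleted. ∎

The next two claims bound the cost of a pass and the number of passes.

**Claim 5.3** *PASS($k$) ends after at most $2^{56\sqrt{nk}}$ evaluations.*

pf: Each return to Step 1 adds a leaf, so the pass ends by Claim 5.1.

A set $R_v$ at level $j$ is a union of at most $2^j$ blocks. Each had at most $2^k$ traces when it was appended, and $\mathcal C$ can only have shrunk since. By (2), $\tau_{\mathcal C}(R_v)\le2^{s_j}$.

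For a leaf $u$, the set $U_u$ is the union of $K$, one such $R_v$ from each level $j\ge2$, and at most $4k$ active projects. Since $\tau_{\mathcal C}(K)=1$, (2) and (3) give $\tau_{\mathcal C}(U_u)\le2^{2s_d}$. Each $Q\in\mathcal Q_u$ thus yields at most $2^{2s_d}$ packages $Q\cap X$. The total is at most
$$2^{10s_d}\cdot2^{16s_d}\cdot2^{2s_d}\le2^{56\sqrt{nk}}.\qquad∎$$

**Claim 5.4** *Let $V\in G_H$ and $k^*=\lceil\log(m(V)+1)\rceil$. ALGO–TR stops after at most $2^{60\sqrt{nk^*}}$ evaluations.*

pf: Note that $1\le k^*\le n$. The proof has two parts.

*Part 1: The parameter $k$ never exceeds $k^*$.*

Suppose that PASS($k^*$) ends in Step 3. Let $\tau_{\mathcal C}(T)\le2^{k^*}$. At every node $u$ of level $j\ge2$, we have $|T\cap(E_u\setminus R_p)|<s_j$, since otherwise a subset of $T$ would qualify in Step 3. Applying (4) from the root downward shows that $T\in\Omega$.

Claims 5.2 and 4.2 now give $N\in\Omega$. The leaf whose cell contains $N$ has $U_u=N$, so $N\in\mathcal Q_u$. Since $N$ always belongs to $\mathcal C$, it was evaluated in Step 1. The algorithm would already have stopped, a contradiction.

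*Part 2: The count.*

At most $n$ passes change the best package, and there are at most $k^*\le n$ other passes. By Claim 5.3, the number of evaluations is at most $n+2n\,2^{56\sqrt{nk^*}}$. The claim follows because $3n\le2^{4\sqrt n}$. ∎

It remains to check that ALGO–TR never accepts a project it should reject.

**Claim 5.5** *ALGO–TR is valid for $G_H$.*

pf: Write $X^*=X^*(V)$. In Stage 1, if the best package $B$ lies in $X^*$, then $(B\cup\{i\})\cap X^*$ is either $B$ or $B\cup\{i\}$. By induction and Claim 3.1, all these evaluations are safe. If $N=B\cup\{n\}$ is evaluated in this stage, then $X^*$ is $B$ or $N$, and both are in the record.

Suppose that Stage 2 is reached. Because $V(B\cup\{i\})-V(B)\ge\beta_{\{i\}}$ for $i\notin B$, Stage 1 has accepted every $i$ with $\beta_{\{i\}}\ge0$. There are two cases.

*Case 1: $H\not\subseteq X^*$.* Then $V$ is additive on the subsets of $X^*$, so each $i\in X^*$ has $\beta_{\{i\}}\ge0$. The best package after Stage 1 therefore equals $X^*$. It is closed, so it remains best.

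*Case 2: $H\subseteq X^*$.* Suppose that all evaluations before a pass were safe. Then $K\subseteq X^*$. By Claim 5.2, (1) and Claim 2.1(b), throughout the pass $\mathcal C$ contains $X^*$ and is closed under intersection. For a package $T=Q\cap X$ in Step 1,
$$T\cap X^*=Q\cap(X\cap X^*)$$
is another package listed for the same leaf. It either equals $T$ or is smaller, and in the latter case it is already in the record. Hence every evaluation is safe. When $N$ is evaluated, safety means that $X^*$ is $N$ or is already recorded. The final best package is therefore a maximizer. ∎

The last two claims are parts (i) and (ii) of the Theorem.

**Claim 5.6** *For each of POS and UNI, some efficient algorithm satisfies the bound of Claim 5.4 on every function in the class.*

pf: Apply Claim 3.2 to ALGO–TR, using Claims 5.4 and 5.5. ∎

**Claim 5.7** *Let $n\ge16$ and $n^3\le m\le2^n$. For every $A$ valid for $G_H$, there is a $V\in G_H$ with $m(V)\le m$ and $\mathrm{num}(A,V)>2^{\sqrt{n\log m}/8-1}$.*

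pf: See Appendix A.2.

## 6 Discussion

Page shows that ALGO–BU is valid for every subclass of QSM (his Claims 6.7 and 6.8). He gives an artificial subclass, in which the digits of one value encode the optimum, for which it is not efficient. He leaves open whether it is efficient for QSM itself. Claim 6.1 gives the answer.

**Claim 6.1** *If $n\ge5$ and SM $\subseteq G\subseteq$ QSM, then ALGO–BU is not efficient for $G$.*

pf: See Appendix A.3.

In these classes the record can prove that a package is not optimal even though no single superset strongly dominates it. ALGO–BU then spends an evaluation on that package.

A smaller difficulty affects the working paper's claim for UNI. On $V(X)=-|X|$ with $n\ge3$, ALGO–BU as defined there evaluates $\{2,3\}$. In UNI, that value is already determined by the isolated values. The algorithm must skip such packages if it is to be efficient. None of our proofs relies on that claim.

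We leave three questions open. Can the guarantee be combined with Page's stronger form of efficiency, which excludes ties? Can the computation between evaluations be kept within the same bound? Does a similar guarantee hold for SM or QSM? Our proof does not reach those classes, because (1) requires the omitted coefficients to be nonnegative.

## Appendix

### A.1 Proof of Claim 3.2

An algorithm selects one of finitely many actions for each possible record. The set of algorithms is therefore a product of finite sets, and is compact by Tychonoff's theorem.

For valid $A$, let $F(A)$ be the set of valid $A'$ with $\mathrm{num}(A',V)\le\mathrm{num}(A,V)$ for all $V\in G$. Fix $V$, and consider the requirement that $A'$ be bottom-up on $V$ and stop at a maximizer within $\mathrm{num}(A,V)$ evaluations. It involves only finitely many records, so it defines a closed set. Thus $F(A)$ is closed. It contains $A$.

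Order the functions $\mathrm{num}(A,\cdot)$, for $A\in F(A_0)$, pointwise. Along a chain, the sets $F(A)$ are nested, nonempty and compact. They have a common member, which gives a lower bound for the chain. Zorn's lemma now provides a minimal element. The corresponding algorithm is efficient, since any valid algorithm improving on it would also lie in $F(A_0)$. ∎

### A.2 Proof of Claim 5.7

Put
$$k=\lfloor\tfrac14\log m\rfloor,\quad r=\sqrt{nk},\quad w=\lceil r\rceil,\quad h=\lfloor(n-2)/w\rfloor,\quad q=\tfrac38r.$$
Then $3\le k\le n/4$ and $6<r\le n/2$, so $k\le w\le7r/6\le n-2$. It follows that $h\ge(n-2)/(2w)\ge3n/(8r)$. Using also $k\ge\frac18\log m$, we obtain
$$\tfrac18\sqrt{n\log m}\le q\le\min\{w/2,\ kh\}.\tag{5}$$

Choose disjoint layers $L_1,\dots,L_h\subseteq\{2,\dots,n-1\}$, each of size $w$. Write $y\prec x$ if $y$ lies in a lower layer than $x$, or if $x=n$ and $y\ne n$. An **ideal** is a package that contains $y$ whenever it contains some $x\succ y$. The only ideal containing project $n$ is $N$. Define
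$$V_0(X)=-|X|-n\sum_{y\prec x}\big(\chi_{\{x\}}(X)-\chi_{\{x,y\}\cup H}(X)\big).$$
This function belongs to $G_H$, has zero coefficients on sets of size greater than three, and satisfies $V_0(X)\le-|X|$.

Let $X\supseteq H$. If $X$ is an ideal, then $V_0(X)=-|X|$, so $X$ is closed. Otherwise $V_0(X)<-n=V_0(N)$. Thus the closed packages containing $H$ are exactly the ideals containing $H$.

Choose a $k$-element set $Z_j\subseteq L_j$ for each $j$. Put
$$Z=H\cup\{n\}\cup Z_1\cup\dots\cup Z_h,\qquad V_Z=V_0+M\chi_Z,$$
where $M>-\min V_0$. Note that $|Z|\ge4$ and $V_Z\in G_H$.

*Part 1: $m(V_Z)\le m$ for every $Z$.*

Consider the following algorithm. First it evaluates all nonempty packages of size at most three, in order of size. Next it evaluates the remaining packages $Z\cap X$, where $X\supseteq H$ is an ideal, again in order of size. The last of these is $Z$. Finally it evaluates $N$ and stops. If a value in the first two stages differs from that of $V_Z$, it switches at once to exhaustive completion.

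Until a switch or the evaluation of $Z$, the best package is $\emptyset$. So the algorithm is bottom-up. Let $W\in G_H$ be the true function and $X^*=X^*(W)$. The first stage is safe, because all proper subsets of a package precede it.

If that stage ends without a switch, $W$ and $V_0$ have the same coefficients on sets of size at most three. Then $W-V_0$ is nondecreasing, so $X^*\in C(V_0)$. If $H\not\subseteq X^*$, then $W(X^*)$ is a sum of negative isolated values, which forces $X^*=\emptyset$. Otherwise $X^*$ is an ideal containing $H$. In both cases the second stage is safe.

If the second stage also ends without a switch, $Z$ is best. Then $Z\subseteq X^*$ by Claim 3.1, so $X^*=N$. After a switch, Claim 3.1 applies directly. The algorithm is therefore valid.

An ideal other than $N$ contains every layer below the highest layer it meets. Such ideals containing $H$ have at most $h2^k$ traces on $Z$. The number of evaluations on $V_Z$ is thus at most
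$$\tfrac12n^3+h2^k+2\le\tfrac12m+nm^{1/4}\le\tfrac12m+m^{7/12}\le m.$$

*Part 2: Every valid $A$ is slow on some $V_Z$.*

Let $T_1,T_2,\dots$ be the run of $A$ on $V_0$. Choose the sets $Z_j$ uniformly and independently. Consider a package $T_t$ with $t\le2^{q-1}$. It can contain $Z$ only if it contains $H$, so suppose it does.

For each $S\subseteq T_t\cap L_j$, the package $H\cup L_1\cup\dots\cup L_{j-1}\cup S$ is an ideal. These ideals have distinct traces on $T_t$. By Claim 4.1(c),
$$2^{|T_t\cap L_j|}\le t+1\le2^q.$$
By (5), $T_t$ contains at most half of each layer. Hence $\Pr[Z\subseteq T_t]\le2^{-kh}\le2^{-q}$.

With probability at least one half, then, no $T_t$ with $t\le2^{q-1}$ contains $Z$. For such a $Z$, the run on $V_Z$ begins with the same packages, none of which is $N$. Claim 4.1(a) gives $\mathrm{num}(A,V_Z)>2^{q-1}$, and (5) completes the proof. ∎

### A.3 Proof of Claim 6.1

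First let $n=5$. We write packages without braces or commas, and let $x_i$ indicate whether $i\in X$. Define
$$V=-(x_1+3x_2+7x_3+5x_4+5x_5)+6x_2x_3x_4+2x_1x_2x_5+6x_3x_5,$$
$$V'=V+6x_2x_4x_5(1-x_3).$$

The function $V$ belongs to POS. In $V'$, the negative interaction affects only the mixed second differences for pairs in $\{2,3,4,5\}$. For the pairs $23$, $34$ and $35$, these equal $6x_4(1-x_5)$, $6x_2(1-x_5)$ and $6(1-x_2x_4)$. For pairs in $\{2,4,5\}$, the added term contributes a nonnegative amount. Hence $V'\in$ SM.

The two functions agree on all packages up to $145$, which has index $25$. The last eight packages in the ordering have these values:

| | 45 | 145 | 245 | 1245 | 345 | 1345 | 2345 | $N$ |
|---|---|---|---|---|---|---|---|---|
| $V$ | −10 | −11 | −13 | −12 | −11 | −12 | −8 | −7 |
| $V'$ | −10 | −11 | −7 | −6 | −11 | −12 | −8 | −7 |

Let $\Lambda$ be the record of ALGO–BU on $V$, and so also on $V'$, after it has considered $45$.

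*Part 1: $\Lambda$ includes $3,34,234,25,125,35$ and $45$, and its best package is $\emptyset$.*

Let $U$ be one of the first six packages. Delete from $V$ each positive term whose package has index at least $\mathrm{index}(U)$. The resulting function belongs to POS and agrees with $V$ on all earlier packages. We check that $U$ is closed for it.

- For $3$, $34$ and $234$, no positive term remains.
- For $25$ and $125$, the only available gain is $6$. It requires project $3$, which costs $7$.
- For $35$, the available gains are $2$, $6$ and $8$. They cost at least $4$, $8$ and $9$, respectively.

So all six packages are evaluated.

By the row for $V$, only $2345$ or $N$ could strongly dominate $45$. The row for $V'$ excludes both, since $V'(245)>V'(2345)$ and $V'(1245)>V'(N)$. So $45$ is evaluated.

A package that earns a positive term costs at least $9$, and one that omits project $4$ or project $5$ earns at most $8$. Since also $V(45)<0$, every nonempty package in $\Lambda$ has negative value.

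*Part 2: After $\Lambda$, ALGO–BU makes at least two more evaluations, and at least three on $V'$.*

By the row for $V$, only $N$ could strongly dominate $145$, and $V'(1245)>V'(N)$ excludes it. So $145$ is evaluated next. The package $N$ is always evaluated. On $V'$, the closed package $1245$ is evaluated as well.

*Part 3: After $\Lambda$, two evaluations suffice.*

Let $W\in G$ be consistent with $\Lambda$. The seven packages of Part 1 have the values $-7,-12,-9,-8,-7,-6,-10$, in the order listed. Quasi-supermodularity gives:

- from $W(125)>W(25)$, that $W(1245)>W(245)$ and $W(N)>W(2345)$;
- from $W(234)>W(34)$, that $W(2345)>W(345)$ and $W(N)>W(1345)$;
- from $W(35)>W(3)$, that $W(2345)>W(234)>W(45)$, and hence $W(N)>W(145)$.

So $X^*(W)$ is $1245$, or is $N$, or has index at most $24$. In the last case it is already in $\Lambda$, because it is closed for $W$.

Let $A'$ follow ALGO–BU, except that after $\Lambda$ it evaluates $1245$, then $N$, and stops. These two evaluations are bottom-up, and they end at a maximizer. Elsewhere $A'$ inherits the validity of ALGO–BU. By Part 2, it never uses more evaluations than ALGO–BU, and it uses fewer on $V'$.

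For $n>5$, place $n-5$ new projects first in the ordering, each adding $1$ to the value of any package. Let $P_i$ consist of the first $i$ of them, and put $P=P_{n-5}$. Each $P_i$ is evaluated, because it is closed for the consistent additive function with coefficient $1$ on its members and $-1$ elsewhere.

The record then shows that $W(P_i)>W(P_{i-1})$ for each $i$. By quasi-supermodularity, any package not containing $P$ is strictly improved by adding its first missing project. Such a package is strongly dominated and is not optimal. Parts 1 to 3 now apply with $P$ added to every package. ∎
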